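# The Price of Disagreement in Decentralized Online Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2026) reduce decentralized online continuous submodular maximization (D-OCSM) to decentralized online convex optimization (D-OCO) with linear losses, provided that the learners' decisions stay close together. We determine how far this consensus condition can be weakened. If the learners agree only within each of $k$ groups, a modified reduction attains the ratio $1-e^{-1/k}$ for monotone functions and $(1-\nu)/(4k)$ for non-monotone ones, where $\nu$ is the smallest $\ell_\infty$ norm of a feasible point. Our main result is that both ratios are optimal. On every directed network with $k$ strongly connected components, no algorithm with polynomially many queries exceeds them. This holds with unlimited messages, and for a learner that hears from everyone and so has $O(\sqrt T)$ regret on linear losses. We also determine the minimax approximate regret below these thresholds on every network. Finally, we show that even on the complete graph, no memoryless reduction obtains a constant ratio from regret guarantees alone.

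## 1 Introduction

In decentralized online learning, $n$ learners linked by a network play for $T$ rounds. In round $t$, learner $j$ picks $\mathbf x_t^j$ from a convex set $\mathcal K\subseteq[0,1]^d$, queries a private function $f_t^j$, and communicates with its neighbors. Every learner is judged on the sum $f_t=\sum_jf_t^j$. In D-OCSM the functions are non-negative DR-submodular rewards, and learner $i$ tries to minimize

$$\mathrm{Reg}(T,i,\alpha)=\alpha\max_{\mathbf y\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf y)-\sum_{t=1}^Tf_t(\mathbf x_t^i).$$

Wan et al. (2026) solve this problem by handing linear losses $\ell_t^j$ to a D-OCO algorithm. Let $\hat{\mathbf x}_t^j$ be the point that this algorithm proposes to learner $j$, let $\mathbf y$ be the best fixed decision, and let $G$ bound the gradients. For $\alpha=(1-\nu)/4$, their Theorem 1 bounds the expected $\alpha$-regret of learner $i$ by the expectation of

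$$\underbrace{\sum_{t,j}\big(\ell_t^j(\hat{\mathbf x}_t^i)-\ell_t^j(\mathbf y)\big)}_{\text{regret on linear losses}}+\underbrace{G\sum_{t,j}\|\hat{\mathbf x}_t^j-\hat{\mathbf x}_t^i\|}_{\text{consensus error}}.\tag{1}$$

Their reductions for monotone functions, smooth functions and downward-closed sets also contain a consensus error. On undirected networks they control both terms, and for general convex sets they match the best known bounds of D-OCO.

The bound (1) itself assumes nothing about the network. Its second term has no counterpart in the centralized reduction, and one may suspect that a better surrogate loss would remove it. Is the consensus error necessary, and what can be achieved without it?

We answer both questions. To obtain lower bounds against all algorithms, we consider networks with one-way links, where a learner can hear from everyone although the others cannot agree among themselves. This does not hurt that learner on linear losses, because one query reveals a linear function everywhere. The owner of a submodular function, in contrast, must know where to query. Our results are as follows.

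- **A reduction with partial consensus.** Agreement within each of $k$ groups suffices for the ratios in Table 1 (Theorem 1).
- **A matching lower bound.** If $k$ groups can be ordered so that information takes $\tau$ rounds to travel backwards, any larger ratio costs regret of order $\sqrt{T\min\{T,\tau\}}$ in the monotone and general settings (Theorem 2). This gives the optimal ratio and the minimax rate on every directed network (Corollary 2).
- **A separation from linear losses.** On a strongly connected network, a learner can have regret $O(n\sqrt T)$ on linear losses while its minimax $\alpha$-regret is $\Theta(n^{3/2}\sqrt T)$, however small the constant $\alpha$ is (Corollary 3).
- **A lower bound on undirected networks.** For reductions with the form of the first reduction of Wan et al., no constant ratio follows from the assumption that all learners have $O(n\sqrt T)$ regret, even on the complete graph (Theorem 3).

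**Table 1.** Ratios for a learner that hears from everyone, on a network with $k$ strongly connected components.

| Setting | Wan et al. (undirected, $k=1$) | Attained (Corollary 1) | Impossible above (Theorem 2) |
|---|---|---|---|
| (M) monotone | $1-1/e$ | $1-e^{-1/k}$ | $1-e^{-1/k}$ |
| (N) non-monotone, general $\mathcal K$ | $(1-\nu)/4$ | $(1-\nu)/(4k)$ | $(1-\nu)/(4k)$ |
| (D) non-monotone, downward-closed $\mathcal K$ | $1/e$ | $1/(ek)$ | $1-e^{-1/k}$ |

The last row is tight only up to a factor of $e$. Ratios above $1/e$ are known in that setting for a single learner (Aggarwal and Du, 2026), and we do not optimize its constant.

## 2 Related Work

We review the relevant results for convex and for submodular objectives.

### 2.1 Decentralized Online Convex Optimization

On undirected networks with spectral gap $\rho$, Wan et al. (2024) prove an $O(n\rho^{-1/4}\sqrt{T\log n})$ upper bound and an $\Omega(n\rho^{-1/4}\sqrt T)$ lower bound. Hsieh et al. (2022) treat general patterns of delay among many agents. The usual lower bounds withhold linear losses from the evaluated learner for a block of rounds, as in the single-agent argument of Weinberger and Ordentlich (2002). Such arguments cannot show any cost of the network for a learner that sees all feedback at once.

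### 2.2 Online and Distributed Submodular Maximization

Reductions to linear losses rest on the boosting technique of Zhang et al. (2022, 2024). Pedramfar and Aggarwal (2024) state it as a general framework, and Lu et al. (2026a) extend it to downward-closed sets. The decentralized analysis of Lu et al. (2026b) contains a disagreement term like that in (1), and the delayed reduction of Jadav et al. (2026) contains a similar drift term.

For a single decision maker, the ratios $1-1/e$ and $(1-\nu)/4$ are optimal with polynomially many queries (Vondrák, 2013; Mualem and Feldman, 2023). These correspond to the case $k=1$ of our lower bound. Restricted information flow has been studied for composable core-sets (Indyk et al., 2014), for greedy algorithms on acyclic graphs (Gharesifard and Smith, 2018), and for one-way protocols (Feldman et al., 2020). In those models the ground set is divided among the agents and the objective is common. Here the objective is divided, and every agent can query every point.

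**Discussions.** Our construction uses three known ideas. The smoothing in Lemma 2 is the symmetry-gap technique of Vondrák (2013). A hidden set on which a function saturates appears in Goemans et al. (2009) and Svitkina and Fleischer (2011). Nested hidden layers appear in adaptivity lower bounds (Balkanski and Singer, 2018; Li et al., 2020). We arrange the layers so that the support of each group's function is a hidden saturating set for the preceding group, while all $k$ functions keep a common optimum and their full symmetry gap. To our knowledge, no earlier lower bound shows that the consensus term in these reductions is needed.

## 3 Main Results

After fixing the model, we give the reduction, then the lower bound and its consequences, and finally the result for undirected networks. The proofs are in the appendices.

### 3.1 Preliminaries

**Assumption 1.** The set $\mathcal K\subseteq[0,1]^d$ is compact and convex, and $R=\max_{\mathbf x\in\mathcal K}\|\mathbf x\|$. We fix $\underline{\mathbf x}\in\arg\min_{\mathbf x\in\mathcal K}\|\mathbf x\|_\infty$ and assume $\nu=\|\underline{\mathbf x}\|_\infty<1$.

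**Assumption 2.** The functions are chosen by an oblivious adversary. Each $f_t^j:[0,1]^d\to\mathbb R_{\ge0}$ is continuously differentiable and DR-submodular, that is, $\mathbf x\le\mathbf y$ implies $\nabla f_t^j(\mathbf x)\ge\nabla f_t^j(\mathbf y)$. Its gradient has norm at most $G_j$. We write $\Gamma=\sum_jG_j$.

**Assumption 3.** The network is a directed graph on $[n]$. In each round, every learner plays, then queries its current function, and then sends messages along its outgoing links. These messages arrive at the start of the next round.

We distinguish three settings. In (M), the functions are monotone and vanish at $\mathbf 0$. In (N), nothing more is assumed. In (D), $\mathcal K$ is downward-closed and contains $\mathbf 0$. We set

$$\alpha_k=1-e^{-1/k}\ \text{ in (M)},\qquad\alpha_k=\frac{1-\nu}{4k}\ \text{ in (N)},\qquad\alpha_k=\frac1{ek}\ \text{ in (D)}.$$

Let $\mathrm{dist}(u,v)\in\{0,1,\dots,\infty\}$ be the length of a shortest directed path from $u$ to $v$. Let $E_i=\max\{1,\max_j\mathrm{dist}(j,i)\}$ be the time that learner $i$ needs to hear from everyone. Let $D$ be the largest diameter of a strongly connected component.

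**Remark.** Our algorithms use one unbiased stochastic gradient $\tilde\nabla f_t^j$ of norm at most $G_j$ per learner and round. Our lower bounds apply to the much larger class of *$q$-query algorithms*. There, each learner makes up to $q\ge1$ adaptive queries per round anywhere in $[0,1]^d$ and receives exact values and gradients. Messages and computation are unlimited, randomness may be shared, and the network, $\mathcal K$ and all $G_j$ are known. Gossip algorithms are a special case.

### 3.2 Reduction with Consensus within Groups

Partition the learners into groups $V_1,\dots,V_k$. Each group optimizes its own part of the objective, and the evaluated learner combines the $k$ proposals. For monotone functions, the analysis is boosting stopped at time $1/k$.

**Lemma 1.** In each setting there is a randomized rule that combines $\mathbf w^1,\dots,\mathbf w^k\in\mathcal K$ into a point $\mathbf x\in\mathcal K$ with the following property. For each function $f$ of the setting with stochastic gradients bounded by $G$, there are a $(G/k)$-Lipschitz function $h_f$ on $\mathcal K$ and a one-query estimator $\mathbf v(f,\mathbf w)$ of norm at most $G/k$ such that, for all $g\in[k]$ and $\mathbf w,\mathbf y\in\mathcal K$,

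$$\mathbb Ef(\mathbf x)\ge h_f(\mathbf w^g),\qquad\alpha_kf(\mathbf y)-h_f(\mathbf w)\le\langle\mathbb E\,\mathbf v(f,\mathbf w),\mathbf y-\mathbf w\rangle.\tag{2}$$

**Algorithm 1: Reduction with $k$ Groups**

1. **Input:** the partition, a learner $i$, and D-OCO algorithms $\mathcal D_1,\dots,\mathcal D_k$, where $\mathcal D_g$ serves $V_g\cup\{i\}$.
2. **For** $t=1,\dots,T$:
   - Learner $i$ gets $\hat{\mathbf x}_t^{i,g}$ from each $\mathcal D_g$ and plays their combination from Lemma 1.
   - Each $j\in V_g$ gets $\hat{\mathbf x}_t^{j,g}$ from $\mathcal D_g$ and sends it the loss $\ell_t^j(\mathbf x)=-\langle\mathbf v(f_t^j,\hat{\mathbf x}_t^{j,g}),\mathbf x\rangle$.

**Theorem 1.** Let $\mathbf y$ be the best fixed decision. Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}(T,i,\alpha_k)\le\sum_{g=1}^k\sum_{j\in V_g}\sum_{t=1}^T\mathbb E\Big[\ell_t^j(\hat{\mathbf x}_t^{i,g})-\ell_t^j(\mathbf y)+\frac{2G_j}k\|\hat{\mathbf x}_t^{j,g}-\hat{\mathbf x}_t^{i,g}\|\Big].$$

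**Remark.** For $k=1$ this is (1) up to a constant. For larger $k$, different groups need not exchange any information.

**Corollary 1.** Suppose that the network has $k$ strongly connected components and $E_i<\infty$. With these components as groups and suitable $\mathcal D_g$, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}(T,i,\alpha_k)\le4\Gamma R\sqrt{T(E_i+2D)}.$$

For linear functions, learner $i$ can attain ordinary regret $4\Gamma R\sqrt{TE_i}$, whatever $k$ and $D$ are.

### 3.3 Lower Bound for All Algorithms

Algorithm 1 makes no attempt to find a point that is good for several groups at once. Since the evaluated learner may see every query result, one might expect it to do much better. The next theorem rules this out.

Call disjoint sets $V_1,\dots,V_k\subseteq[n]$ of size $m$ a *$\tau$-chain* if $\mathrm{dist}(u,v)\ge\tau$ whenever $u\in V_g$, $v\in V_h$ and $h<g$. Here $\tau\in\{1,2,\dots,\infty\}$, and forward distances are unrestricted.

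**Theorem 2.** Fix the setting (M), or (N) with a given $\nu$. Fix $k\ge1$ and $\alpha\in(\alpha_k,1]$. There are constants $c_0,C>0$, depending only on $k,\alpha,\nu$, with the following property.

Suppose that the network contains a $\tau$-chain of $k$ sets of size $m$. Put $\tau'=\min\{\tau,T\}$ and $P=\lfloor T/\tau'\rfloor$, and let $s\ge C\ln(2nTq)$ be an integer. Then there is a polytope $\mathcal K$ of dimension $d\le CPs$ such that, for every $G>0$, every $q$-query algorithm and every learner $i$, some sequence of functions gives

$$\mathbb E\,\mathrm{Reg}(T,i,\alpha)\ge c_0\,kmGR\sqrt{T\tau'}.$$

The functions of the chain's members are $G$-Lipschitz and $(CG\sqrt P/R)$-smooth, and all other functions are zero. In (M), the polytope is downward-closed.

**Remark.** The construction uses random coordinate sets $Q_1\supset\dots\supset Q_k$. Group $g$ appears to reward all of $Q_g$, but it gives almost nothing for $Q_{g+1}$, apart from one small hidden set that is good for every group. It cannot locate $Q_{g+1}$ by its own queries. Later groups know $Q_{g+1}$, but cannot tell it in time. The evaluated learner may know every $Q_g$, and still each unit of its budget serves only one group.

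We now turn this into a characterization. Let $q$ be any fixed polynomial in $n,d,T$. Let $\mathcal R^*(T,i,\alpha)$ be the supremum, over all $d$, $\mathcal K$ and $G_1,\dots,G_n$ in the setting, of the minimax value of $\mathbb E\,\mathrm{Reg}(T,i,\alpha)/(\Gamma R)$ over $q$-query algorithms.

**Corollary 2.** Consider any network with $k$ strongly connected components, any learner $i$, and any $\alpha\in(0,1]$. In (M), and in (N) with any given $\nu$,

$$\mathcal R^*(T,i,\alpha)=\begin{cases}\Theta\big(\sqrt{T\min\{T,\,E_i+D\}}\big)&\text{if }\alpha\le\alpha_k,\\[2pt]\Theta(T)&\text{if }\alpha>\alpha_k.\end{cases}$$

The constants depend only on $\alpha$ and $\nu$ in the first case, and also on $k$ in the second. In (D), the first case holds for $\alpha\le1/(ek)$ and the second for $\alpha>1-e^{-1/k}$. For linear functions and $\alpha=1$, the rate is $\Theta(\sqrt{T\min\{T,E_i\}})$.

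**Remark.** In the second case the hard instances have $d=O(\log(2nT))$ and are $O(G/R)$-smooth. Hence they exclude every bound of the form $\mathrm{poly}(n,d)\,\Gamma R\,T^{1-\epsilon}$ with $\epsilon>0$, even for smooth functions. On a connected undirected network, $k=1$ and $D\le2E_i$, so the submodular and linear rates coincide. The parity with D-OCO obtained by Wan et al. therefore depends on links being two-way.

Corollary 2 lets the adversary distribute $\Gamma$ unevenly. The following example has equal gradient bounds, as in Wan et al.

**Corollary 3.** Take the directed cycle $1\to2\to\dots\to n\to1$, add a link $j\to n$ for every $j<n$, and let all $G_j=G$. Fix any of the three settings and any $\alpha\in(0,\alpha_1]$. For large $n$ and all $T\ge n$, the minimax $\alpha$-regret of learner $n$, in the worst case over $d$ and $\mathcal K$, is $\Theta(n^{3/2}GR\sqrt T)$. Its regret on linear functions is $O(nGR\sqrt T)$.

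**Remark.** Thus no reduction bounds a learner's $\alpha$-regret by a constant multiple of the regret it can attain on linear losses. This remains true if the reduction uses many D-OCO instances and sends messages of its own.

### 3.4 Lower Bound for Memoryless Reductions

In the networks above, some learners are poorly informed. A reduction might still exploit the stronger hypothesis that *all* learners have small regret. We show that this does not help reductions of the following form.

A *memoryless reduction* consists of three parts:

- a compact convex subset $\mathcal W$ of the unit ball of a Euclidean space of any dimension;
- a randomized map from $\mathcal W$ to $\mathcal K$;
- a randomized procedure that, given $\mathbf w\in\mathcal W$, makes at most $q$ queries to a function and returns a vector of norm at most one.

In each round, a learner receives $\mathbf w\in\mathcal W$ from a D-OCO algorithm, plays its image, runs the procedure on its own function, and submits the resulting vector as a linear loss. All coins are fresh. After rescaling, Algorithms 1 and 5 of Wan et al. have this form with $q=1$.

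**Theorem 3.** For every $\alpha\in(0,1]$ there are $c_0,C>0$ with the following property. Let the network be complete, with $n\ge\max\{2,\sqrt T\}$. There are $G>0$ and a downward-closed polytope $\mathcal K$ of dimension at most $C\ln(2nTq)$ such that, for every memoryless reduction, there exist:

1. a deterministic D-OCO algorithm, using one gossip step per round, under which every learner has regret at most $Cn\sqrt T$ on every sequence of linear losses with gradients in the unit ball;
2. smooth monotone $G$-Lipschitz rewards on which the reduction, run with this algorithm, has $\mathbb E\,\mathrm{Reg}(T,1,\alpha)\ge c_0\,nGRT$.

**Remark.** In this example all learners but one agree exactly. The condition $n\ge\sqrt T$ is used only to make the loss submitted by learner 1 negligible. If the procedure returns $\mathbf 0$ on the zero function, as those of Wan et al. do, two learners suffice.

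## 4 Conclusion

The consensus error in the reduction from D-OCSM to D-OCO cannot be dropped. It can be confined to $k$ groups, and the best possible ratios are then exactly $1-e^{-1/k}$ and $(1-\nu)/(4k)$. Three questions remain open here: the exact ratio for downward-closed sets, the minimax rate below the threshold when the smoothness constant is fixed, and the power of reductions with memory on undirected networks.

## References

- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020.
- B. Gharesifard and S. L. Smith. Distributed submodular maximization with limited information. IEEE Trans. Control Netw. Syst., 2018.
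- M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. JMLR, 2022.
- P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. Composable core-sets for diversity and coverage maximization. PODS, 2014.
- H. Jadav, Y. Lu, M. Pedramfar, R. Singh, and V. Aggarwal. A unified reduction for delayed online maximization of structured non-concave functions. arXiv:2612.18030, 2026.
- W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC, 2020.
- Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. arXiv:2602.20578, 2026a.
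- Y. Lu, M. Pedramfar, and V. Aggarwal. Dec-BFTRL: square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. arXiv:2608.30271, 2026b.
- L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. AISTATS, 2023.
- M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.
- Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
- Y. Wan, T. Wei, M. Song, and L. Zhang. Nearly optimal regret for decentralized online convex optimization. COLT, 2024.
- Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.
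- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.
- Q. Zhang et al. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.
- Q. Zhang et al. Boosting gradient ascent for continuous DR-submodular maximization. arXiv:2401.08330, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Analysis of Algorithm 1

### A.1 Proof of Lemma 1

In (M), take $\mathbf x=\frac1k\sum_g\mathbf w^g$ and $h_f(\mathbf w)=f(\mathbf w/k)$. Monotonicity gives the first inequality in (2). Draw $z\in[0,1/k]$ with density $e^{z-1/k}/\alpha_k$, and put $\mathbf v=\alpha_k\tilde\nabla f(z\mathbf w)$. Then $\|\mathbf v\|\le\alpha_kG\le G/k$.

Let $\phi(z)=f(z\mathbf w)$. Monotonicity and concavity along non-negative directions give

$$\langle\nabla f(z\mathbf w),\mathbf y\rangle\ge\langle\nabla f(z\mathbf w),(z\mathbf w)\vee\mathbf y-z\mathbf w\rangle\ge f(\mathbf y)-\phi(z).$$

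Therefore

$$\langle\mathbb E\mathbf v,\mathbf y-\mathbf w\rangle\ge\int_0^{1/k}e^{z-1/k}\big(f(\mathbf y)-\phi(z)-\phi'(z)\big)\,dz=\alpha_kf(\mathbf y)-\phi(1/k).$$

In (N) and (D) we use a known result. There are a $1$-Lipschitz map $H:\mathcal K\to\mathcal K$ and a one-query estimator $\mathbf v_1$ of norm at most $G$ such that

$$\alpha_1f(\mathbf y)-f(H(\mathbf w))\le\langle\mathbb E\mathbf v_1,\mathbf y-\mathbf w\rangle\qquad(\mathbf w,\mathbf y\in\mathcal K).$$

In (N), $H(\mathbf w)=(\mathbf w+\underline{\mathbf x})/2$ (Zhang et al., 2024, Corollary 16; see Lemma 1 of Wan et al., 2026). In (D), $H(\mathbf w)=\mathbf 1-e^{-\mathbf w}$ (Lu et al., 2026a, Theorem 1 and Lemma 2).

Take $\mathbf x=H(\mathbf w^g)$ for a uniformly random $g$, and put $h_f=(f\circ H)/k$ and $\mathbf v=\mathbf v_1/k$. The first inequality in (2) follows from $f\ge0$. The second is the display above divided by $k$. ∎

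### A.2 Proof of Theorem 1

Fix $t$ and $j\in V_g$, and condition on the history up to the proposals of round $t$. Write $f=f_t^j$, $\mathbf w=\hat{\mathbf x}_t^{j,g}$, $\mathbf w'=\hat{\mathbf x}_t^{i,g}$ and $\mathbf v=\mathbf v(f,\mathbf w)$. By Lemma 1,

$$\alpha_kf(\mathbf y)-\mathbb Ef(\mathbf x_t^i)\le\alpha_kf(\mathbf y)-h_f(\mathbf w)+\frac{G_j}k\|\mathbf w-\mathbf w'\|\le\langle\mathbb E\mathbf v,\mathbf y-\mathbf w'\rangle+\frac{2G_j}k\|\mathbf w-\mathbf w'\|.$$

Take expectations and sum over $t$ and $j$. ∎

### A.3 Proof of Corollary 1

Since $f_t^j\ge0$, every algorithm satisfies

$$\mathrm{Reg}(T,i,\alpha)\le2\Gamma RT.\tag{3}$$

So assume $B=E_i+2D\le T$, and cut time into at most $2T/B$ blocks of length at most $B$. In block $p$, all of $V_g\cup\{i\}$ use one point $\mathbf w_p^g$. The first two points are fixed in advance.

Let $\mathbf h_p^g$ be the sum of the estimators of group $g$ in block $p$. It is summed along a shortest-path tree toward a leader of the group, which takes at most $D$ rounds. The leader computes the projection

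$$\mathbf w_{p+2}^g=\Pi_{\mathcal K}(\mathbf w_p^g+\eta\mathbf h_p^g)$$

and sends it to $V_g\cup\{i\}$, which takes at most $\max\{D,E_i\}$ more rounds. The point therefore arrives before block $p+2$, and the consensus error in Theorem 1 is zero.

The odd and even blocks of each group form two runs of online gradient ascent. Each run has regret at most $2R^2/\eta+(\eta/2)\sum_p\|\mathbf h_p^g\|^2$, with the sum over its own blocks (Zinkevich, 2003). Also $\sum_g\|\mathbf h_p^g\|^2\le(B\Gamma/k)^2$. The total is at most

$$\frac{4kR^2}\eta+\frac{\eta TB\Gamma^2}{k^2},$$

which equals $4\Gamma R\sqrt{TB/k}$ for the best $\eta$.

For linear functions the gradients do not depend on the query point. All learners send their block sums to $i$, which runs the same update alone with $B=E_i$. ∎

## Appendix B. Analysis of the Lower Bound

A $C^2$ function is DR-submodular exactly when all its second partial derivatives, including the diagonal ones, are non-positive. We also use the inequality of Hoeffding (1963) for sampling without replacement: the mean of $s$ samples from a population in $[0,1]$ exceeds the population mean by $\epsilon$ with probability at most $e^{-2s\epsilon^2}$, and likewise for the lower tail.

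### B.1 A Smoothing Lemma

The following is a version of the construction of Vondrák (2013). We need it for functions that are not invariant under permutations, so we include the proof.

**Lemma 2.** Let $F$ be a $C^\infty$, non-negative, DR-submodular function on $[0,1]^N$. Let $\Pi$ average the coordinates within each class of a partition of $[N]$. Suppose that $\nabla F(\mathbf z)=\Pi\nabla F(\mathbf z)$ whenever $\mathbf z=\Pi\mathbf z$. For every $\epsilon>0$ there are $\delta>0$ and a $C^\infty$, non-negative, DR-submodular function $\hat F$ such that $|\hat F-F|\le\epsilon$ and

$$\hat F(\mathbf z)=\hat F(\Pi\mathbf z)\quad\text{whenever }\|\mathbf z-\Pi\mathbf z\|\le\delta.$$

If $F$ is monotone and vanishes at $\mathbf 0$, the same holds for $\hat F$.

*Proof.* The matrix $\Pi$ has non-negative entries. Hence $\bar F=F\circ\Pi$ is non-negative and DR-submodular, and it is monotone if $F$ is. Put $H=F-\bar F$ and $r=\|\mathbf z-\Pi\mathbf z\|$. By hypothesis, $H$ and $\nabla H$ vanish where $r=0$. So $|H|=O(r^2)$ and $\|\nabla H\|=O(r)$.

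Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $\mu\in(0,1]$, put $\varphi=\zeta(\mu\ln r)$, with $\varphi=1$ at $r=0$. Then $\|\nabla\varphi\|=O(\mu/r)$ and $\|\nabla^2\varphi\|=O(\mu/r^2)$, with constants independent of $\mu$.

The function $\tilde F=(1-\varphi)F+\varphi\bar F=F-\varphi H$ is non-negative. It satisfies $|\tilde F-F|=O(e^{-2/\mu})$ and

$$\nabla\tilde F=(1-\varphi)\nabla F+\varphi\nabla\bar F-H\nabla\varphi,$$

$$\nabla^2\tilde F=(1-\varphi)\nabla^2F+\varphi\nabla^2\bar F-\big(H\nabla^2\varphi+\nabla\varphi\nabla H^\top+\nabla H\nabla\varphi^\top\big).$$

In each line, the entries of the last term have absolute value at most $C_1\mu$, where $C_1$ is independent of $\mu$.

Let $J=S(2N+1-S)$, where $S=\sum_cz_c$. Then $J\ge0$, $J(\mathbf 0)=0$ and $J=J\circ\Pi$. Its first derivatives are at least $1$, and its second derivatives equal $-2$. For small $\mu$, the function $\hat F=\tilde F+C_1\mu J$ and $\delta=e^{-2/\mu}$ have all the stated properties. ∎

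### B.2 The Hard Functions

Fix an integer $L\ge2$. In (N), also require $L\ge1/(1-\nu)$. Put

$$M=2L^2+1,\qquad N_g=LM^{k-g}\quad(g\in[k]).$$

The variables are $\mathbf z=(\mathbf a,\mathbf b)\in[0,1]^{N_1}\times[0,1]^L$. In (M), the part $\mathbf b$ is absent. The *layers* are $Y_k=[N_k]$ and $Y_g=[N_g]\setminus[N_{g+1}]$ for $g<k$.

Write $\lambda=\sum_ca_c$, and let $\bar b$ be the mean of $\mathbf b$. Let $\mathcal Z$ be the set of $\mathbf z$ with $\lambda\le1$ and, in (N), with

$$\bar b\ge\nu+\lambda(1-1/L-\nu).\tag{4}$$

It contains $\mathbf z^*=(\mathbf e_1,\mathbf 1-\mathbf e_1)$. Let $\Pi_g$ replace $a_1,\dots,a_{N_g}$ by their mean, and the entries of $\mathbf b$ by $\bar b$.

**Lemma 3.** There are $\delta>0$ and $C^\infty$ DR-submodular functions $\hat F_1,\dots,\hat F_k$ with values in $[0,L+1]$ that have the following properties. Each $\hat F_g$ depends only on $a_1,\dots,a_{N_g}$ and $\mathbf b$. In (M), it is monotone and vanishes at $\mathbf 0$. Moreover:

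- (a) $\hat F_g(\mathbf z)=\hat F_g(\Pi_g\mathbf z)$ whenever $\|\mathbf z-\Pi_g\mathbf z\|\le\delta$.
- (b) $\hat F_g(\mathbf z^*)\ge1-2/L$.
- (c) If $\mathbf z\in\mathcal Z$, $\mathbf a$ is constant on each layer, and $\mathbf b$ is constant, then $\frac1k\sum_g\hat F_g(\mathbf z)\le\alpha_k+4/L$.

*Proof.* Let $\psi$ be a smooth, concave, non-decreasing function with $\psi(u)=u$ for $u\le1-1/L$ that is constant for $u\ge1$. Thus $\psi(u)\le\min\{u,1\}$. Put $\chi(u)=L^{-2}\psi(L^2u)$. Then $\chi\le L^{-2}$, and $\chi(u)=u$ for $u\le1/(2L^2)$.

Color each index $c$ by its residue modulo $L$, and let $C_l$ be the class of $l\in[L]$. Every layer contains equally many indices of each color. Define the saturating sets $X_g=\{2,\dots,N_{g+1}\}$ for $g<k$, and $X_k=\emptyset$. Put

$$\sigma_{g,l}=\sum_{c\in C_l\cap([N_g]\setminus X_g)}a_c+\chi\Big(\sum_{c\in C_l\cap X_g}a_c\Big),$$

$$F_g=1-\prod_{l=1}^L\big(1-\psi(\sigma_{g,l})\big)\ \text{ in (M)},\qquad F_g=\sum_{l=1}^L\psi(\sigma_{g,l})(1-b_l)\ \text{ in (N)}.$$

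Each $\psi(\sigma_{g,l})$ takes values in $[0,1]$, and has non-negative first derivatives and non-positive second derivatives. Different colors use disjoint variables. Differentiating twice shows that $F_g$ is DR-submodular in both settings. It takes values in $[0,L]$, and in (M) it is monotone and vanishes at $\mathbf 0$.

*The hypothesis of Lemma 2.* Suppose $\mathbf z=\Pi_g\mathbf z$. For $g=k$, the hypothesis holds by symmetry. For $g<k$, the layer $Y_g$ contributes the same amount $u$ to every $\sigma_{g,l}$, and each argument of $\chi$ is at most $u/(M-1)=u/(2L^2)$. There are two cases.

- If $u\le1$, then $\chi$ acts as the identity and has derivative $1$. All $\sigma_{g,l}$ are equal, and each has derivative $1$ in every variable $a_c$ of its color with $c\le N_g$.
- If $u>1$, then $\psi(\sigma_{g,l})=\psi(1)$ and $\psi'(\sigma_{g,l})=0$ for all $l$.

In both cases the derivatives of $F_g$ in $a_1,\dots,a_{N_g}$ are all equal, and so are those in $b_1,\dots,b_L$. Lemma 2 with $\epsilon=1/L$ now gives $\hat F_g$ and property (a).

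*Property (b).* This follows from $F_g(\mathbf z^*)=\psi(1)\ge1-1/L$.

*Property (c).* Put $t_g=\sum_{c\in Y_g}a_c$, so that $\sum_gt_g=\lambda\le1$ and $a_1=t_k/L\le1/L$. For $g<k$ we have $[N_g]\setminus X_g=Y_g\cup\{1\}$. Hence, for every $g\in[k]$,

$$\psi(\sigma_{g,l})\le t_g/L+\epsilon_l,\qquad\text{where }\epsilon_l=L^{-2}+\mathbb 1[l=1]/L\ \text{ and }\ \sum_l\epsilon_l=2/L.$$

In (M), the map $\mathbf u\mapsto1-\prod_l(1-u_l)$ is monotone and $1$-Lipschitz in each coordinate on $[0,1]^L$. Also $(1-t/L)^L\ge e^{-t}-1/L$ for $t\in[0,1]$. Thus $F_g\le1-e^{-t_g}+3/L$, and Jensen's inequality gives $\frac1k\sum_gF_g\le1-e^{-1/k}+3/L$.

In (N), inequality (4) reads $1-\bar b\le(1-\nu)(1-\lambda)+\lambda/L$. Thus

$$\sum_gF_g\le(1-\bar b)\lambda+\frac{2k}L\le\frac{1-\nu}4+\frac{1+2k}L.$$

In both settings $\frac1k\sum_gF_g\le\alpha_k+3/L$, and smoothing adds at most $1/L$. ∎

### B.3 Proof of Theorem 2

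Apply Lemma 3 with $L\ge16/(\alpha-\alpha_k)$. Let $C_0\ge1$ bound $\|\nabla\hat F_g\|$ and $\|\nabla^2\hat F_g\|$ for all $g$. Fix $\delta'>0$ such that

$$\delta'\sqrt{N_1+L}<\min\{\delta,\ 1/(C_0L)\}.$$

All these numbers depend only on $k,\alpha,\nu$.

**The instance.** Take $sN_1$ coordinates, and assign them uniformly at random to $N_1$ numbered *cells* of size $s$. In (N), take $sL$ further coordinates and assign them independently to $L$ cells of size $s$. For a point $\mathbf x$, let $\mathbf z(\mathbf x)=(\mathbf a,\mathbf b)$ list its means over the cells. Let $Q_g$ be the union of the cells that correspond to $a_1,\dots,a_{N_g}$.

The polytope $\mathcal K_0=\{\mathbf x:\mathbf z(\mathbf x)\in\mathcal Z\}$ does not depend on the assignment, because $\lambda$ and $\bar b$ do not. In (M) it is downward-closed. In (N), inequality (4) gives $\bar b\ge\nu$, and $(\mathbf 0,\nu\mathbf 1)\in\mathcal K_0$. So its smallest $\ell_\infty$ norm is exactly $\nu$.

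Let $\mathcal K=\mathcal K_0^P$. Then $d\le2PsN_1$ and $R\le\sqrt d$. Cut the first $P\tau'$ rounds into $P$ blocks of length $\tau'$, and draw an independent assignment for each block. Throughout block $p$, every member of $V_g$ has the function

$$\mathbf x\mapsto\kappa\,\hat F_g\big(\mathbf z(\mathbf x^{(p)})\big),\qquad\kappa=G\sqrt s/C_0,$$

where $\mathbf x^{(p)}$ is the $p$-th factor of $\mathbf x$. All other functions are zero.

The linear map $\mathbf x^{(p)}\mapsto\mathbf z$ has non-negative entries and operator norm $s^{-1/2}$. So these functions are DR-submodular, $G$-Lipschitz and $(G/\sqrt s)$-smooth. Since $R^2\le2PsN_1$, this gives the stated smoothness.

One point of $\mathcal K$ has $\mathbf z=\mathbf z^*$ in every block. By Lemma 3(b), it earns at least $km\kappa(1-2/L)$ in each round of each block.

**A reference execution.** Fix a block. Condition on the algorithm's randomness and on the assignments of all other blocks. In the *reference execution*, the queries of $V_g$ during this block are answered according to $\kappa\hat F_g(\Pi_g\mathbf z(\cdot))$. This function depends on the assignment only through $Q_g$. Two facts follow.

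1. The queries of $V_g$ in the block are determined by $Q_1,\dots,Q_g$. Indeed, an answer given to $V_h$ with $h>g$ needs at least $\tau'$ rounds to influence $V_g$, and by then the block has ended.
2. The decisions of learner $i$ in the block are determined by $Q_1,\dots,Q_k$.

Given $Q_1,\dots,Q_g$, each of the cells $1,\dots,N_g$ is a uniformly random $s$-subset of $Q_g$. Given $Q_1,\dots,Q_k$, each cell of a layer is a uniformly random $s$-subset of the union of that layer's cells. In both cases, the cells of $\mathbf b$ remain uniformly distributed.

Call a query of $V_g$ *typical* if $\|\mathbf z-\Pi_g\mathbf z\|_\infty\le\delta'$. For a decision, let $\mathbf z^\circ$ be obtained from $\mathbf z$ by averaging $\mathbf a$ within each layer and averaging $\mathbf b$. Call the decision *typical* if $\|\mathbf z-\mathbf z^\circ\|_\infty\le\delta'$.

There are at most $nTq+T$ queries and decisions. By the two facts and Hoeffding's inequality, all of them are typical except with probability at most

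$$4(N_1+L)\,nTq\,e^{-2s\delta'^2}\le\frac1{L(L+1)},\tag{5}$$

provided that $C$ is large enough.

**The actual execution.** At a typical query, $\|\mathbf z-\Pi_g\mathbf z\|<\delta$. By Lemma 3(a), the actual and reference functions agree in a neighborhood, so they return the same value and gradient. If all queries of the reference execution are typical, induction on time shows that the two executions coincide throughout the block.

At a typical decision, $\mathbf z^\circ\in\mathcal Z$ and $C_0\|\mathbf z-\mathbf z^\circ\|\le1/L$. Lemma 3(c) then gives $\frac1k\sum_g\hat F_g(\mathbf z)\le\alpha_k+5/L$. Since $\hat F_g\le L+1$, the exceptional event in (5) adds at most $1/L$ to the expectation.

Hence learner $i$ earns at most $km\kappa(\alpha_k+6/L)$ per round in expectation. Averaged over the assignments, its expected $\alpha$-regret is at least

$$P\tau'km\kappa\Big(\alpha-\alpha_k-\frac8L\Big)\ge\frac{\alpha-\alpha_k}{2C_0}\,kmG\sqrt s\,P\tau'\ge\frac{\alpha-\alpha_k}{4C_0\sqrt{N_1}}\,kmGR\sqrt{T\tau'}.$$

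The last step uses $\sqrt s\ge R/\sqrt{2PN_1}$ and $P\tau'\ge T/2$. Some fixed choice of the assignments attains this average, and it defines an oblivious adversary. ∎

### B.4 Proof of Corollary 2

The upper bounds follow from Corollary 1 and (3), since the $\alpha$-regret is non-decreasing in $\alpha$. When we apply Theorem 2, a polynomial $q$ satisfies the condition on $s$ for some $s=O(\log(2nT))$. In (D) we use the instances of (M), which are downward-closed.

*Above the threshold.* Order the strongly connected components topologically, and pick one learner from each. These learners form an $\infty$-chain with $m=1$. Theorem 2 with $G=\Gamma/k$ gives $\mathcal R^*=\Omega(T)$.

*The term $D$.* Put $k'=\lceil2/\alpha\rceil$, so that $\alpha_{k'}\le1/k'\le\alpha/2$ in both (M) and (N). If $D<k'$, this term is absorbed by $E_i\ge1$.

Otherwise put $\tau=\lfloor D/k'\rfloor$. On a shortest path of length $D$, pick $k'$ learners at intervals of $\tau$. Listed from the end of the path toward its start, they form a $\tau$-chain. Theorem 2 gives $\mathcal R^*=\Omega(\sqrt{T\min\{T,D\}})$.

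*The term $E_i$.* Put $\tau=\min\{T,E_i\}$ and $P=\lfloor T/\tau\rfloor$. Let $\mathcal K$ be the product of $P$ copies of $\{\mathbf x\in[0,1]^{k'}:\|\mathbf x\|_1\le1\}$. In (N), append one coordinate fixed at $\nu$. Then $R\le\sqrt{2P}$.

In the $p$-th block of $\tau$ rounds, give a learner $j$ that maximizes $\mathrm{dist}(j,i)$ the function $\Gamma x^{(p)}_{c_p}$, with $c_p$ uniform in $[k']$. All other functions are zero. The decisions of $i$ in this block are independent of $c_p$. Its expected $\alpha$-regret is therefore at least

$$(\alpha-1/k')\,\Gamma P\tau\ge\frac\alpha4\,\Gamma R\sqrt{T\tau}.$$

These functions are linear, so this also proves the last statement of the corollary. ∎

### B.5 Proof of Corollary 3

The network is strongly connected, with $E_n=1$ and $D\le n$. Corollary 1 gives both upper bounds.

The only link that decreases the index is $n\to1$. Hence a path from $u$ to $v<u$ ends with $n\to1\to\dots\to v$ and has length at least $v$. Put $k'=\lceil2/\alpha\rceil$, and take $k'$ consecutive intervals of $\lfloor n/(2k')\rfloor$ learners inside $(n/2,n]$. They form a $\lceil n/2\rceil$-chain, and Theorem 2 gives the lower bound. ∎

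## Appendix C. Analysis of Memoryless Reductions

We prove Theorem 3. The D-OCO algorithm will steer learner 1 to a set on which the rewards saturate. To the submitted losses, this set looks as good as the optimum.

**The functions.** Put $\theta=\alpha/20$, $M=\lceil8/\theta\rceil$ and $d=M^2s$, where $s=\Theta(\ln(2nTq))$ has a large enough constant. Write $\mathbf x(A)=\frac1s\sum_{c\in A}x_c$, and let $\mathcal K=\{\mathbf x\in[0,1]^d:\mathbf x([d])\le1\}$. Take $\psi$ as in Lemma 3 with $L=2$. For $Z\subseteq Q\subseteq[d]$ with $|Z|=s$ and $|Q|=Ms$, define

$$f_{Q,Z}(\mathbf x)=\psi\Big(\mathbf x(Q\setminus Z)+\theta\,\psi\big(\mathbf x(Z)/\theta\big)\Big),\qquad\bar f_Q(\mathbf x)=\psi(\mathbf x(Q)).$$

These functions are smooth, monotone and DR-submodular, with values in $[0,1]$. They are $G$-Lipschitz for $G=\sqrt{M/s}$. Since $R=\sqrt s$, we have $GR=\sqrt M$.

The two functions have the same value and gradient whenever

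$$\mathbf x(Z)\le\mathbf x(Q)/M+\theta/4.\tag{6}$$

Indeed, if $\mathbf x(Q)\le2$, then $\mathbf x(Z)\le\theta/2$ and the inner $\psi$ is linear. If $\mathbf x(Q)>2$, then $\mathbf x(Q\setminus Z)>1$ and both functions are locally equal to $\psi(1)$.

**Two scripts.** Let $\mathbf g(Q,\mathbf w)$ be the mean of the vector that the procedure returns on $\bar f_Q$ at $\mathbf w$. Run online gradient descent on $\mathcal W$ for $T$ steps, using the gradient $\mathbf g(Q,\mathbf w)$ at the current iterate $\mathbf w$. The uniform distribution $\pi_Q$ on its iterates satisfies

$$\mathbb E_{\mathbf w\sim\pi_Q}\langle\mathbf g(Q,\mathbf w),\mathbf w-\mathbf u\rangle\le2/\sqrt T\qquad\text{for all }\mathbf u\in\mathcal W.\tag{7}$$

Draw $Q$ uniformly. Given $Q$, independently draw two uniform $s$-subsets $S,Z\subseteq Q$ and a point $\mathbf w\sim\pi_Q$. Write $\mathbf g=\mathbf g(Q,\mathbf w)$, and let $\mathbf u(Z)$ minimize $\mathbb E[\langle\mathbf g,\mathbf u\rangle\mid Z]$ over $\mathbf u\in\mathcal W$.

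The triples $(Q,\mathbf w,S)$ and $(Q,\mathbf w,Z)$ have the same law. Hence $\mathbf u(S)$ minimizes $\mathbb E[\langle\mathbf g,\mathbf u\rangle\mid S]$, and

$$\Delta(S)=\mathbb E[\langle\mathbf g,\mathbf u(Z)-\mathbf u(S)\rangle\mid S]$$

has mean zero.

In a *reference round*, learner 1 receives $\mathbf u(Z)$ and has the zero function. All other learners receive $\mathbf w$ and query $\bar f_Q$. Call the round *bad* if one of the following occurs.

- A query of a learner $j\ge2$ violates (6).
- The decision $\mathbf x$ of learner 1 has $\mathbf x(Q\setminus Z)>2\theta$.
- $|S\cap Z|>s/2$.

The queries are independent of $Z$ given $Q$. The decision is independent of $Q$ given $Z$, and the conditional mean of $\mathbf x(Q\setminus Z)$ is at most $1/M$. Also $\mathbb E|S\cap Z|=s/M$. By Hoeffding's inequality, a round is bad with probability at most $(nq+2)e^{-c_1s}$, where $c_1>0$ depends only on $\alpha$.

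Put $\Lambda=6T/\theta$. Our choice of $s$ makes this probability at most $1/(\Lambda\sqrt T)$. So some $S$ satisfies $\Delta(S)+\Lambda\Pr(\text{bad}\mid S)\le1/\sqrt T$. Fix such an $S$. Since $\Delta(S)\ge-2$, we obtain

$$\Delta(S)\le1/\sqrt T,\qquad\Pr(\text{bad}\mid S)\le\theta/(2T).\tag{8}$$

Draw $(Q_t,Z_t,\mathbf w_t)$ for $t\in[T]$ independently from the conditional law given $S$. The *script* of learner 1 is $(\mathbf u(Z_t))_t$, and that of every other learner is $(\mathbf w_t)_t$. The rewards are $f_t^1=0$ and $f_t^j=f_{Q_t,Z_t}$ for $j\ge2$.

**The D-OCO algorithm.** Put $\gamma=\sqrt{6/\theta}$. One uniform gossip step reveals the global linear loss to everyone. Each learner follows its script until its regret on the past rounds exceeds $(4+2\gamma)n\sqrt T$. It then runs online gradient descent for the remaining rounds.

On any sequence of losses, the round that crosses the threshold adds at most $2n$ to the regret, and the remaining rounds add at most $2n\sqrt T$. So every learner has regret at most $(8+2\gamma)n\sqrt T$. This proves part 1.

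**The approximate regret.** Consider $T$ reference rounds, and let $\bar{\mathbf g}_t$ be the average of the vectors returned to learners $2,\dots,n$. For either script $(\mathbf v_t)$ and every fixed $\mathbf u\in\mathcal W$, inequalities (7) and (8) give $\mathbb E\langle\bar{\mathbf g}_t,\mathbf v_t-\mathbf u\rangle\le2/\sqrt T$.

The centered partial sums of $\bar{\mathbf g}_t$, and those of $\langle\bar{\mathbf g}_t,\mathbf v_t\rangle$ for the two scripts, are three martingales with second moments at most $T$. By Kolmogorov's maximal inequality, all three have norm at most $\gamma\sqrt T$ at all times, except with probability $3/\gamma^2=\theta/2$.

The losses submitted by learner 1 add at most $2T\le2n\sqrt T$ to any regret. On the event just described, the regret of each script is therefore always at most

$$(n-1)(2+2\gamma)\sqrt T+2n\sqrt T\le(4+2\gamma)n\sqrt T.$$

By (8), with probability at least $1-\theta$ this event holds and no round is bad. In that case no learner leaves its script, and the actual execution equals the reference execution. Each nonzero reward is then at most $3\theta$ at the decision of learner 1, and at least $1/2$ at the indicator vector of $S$. All rewards lie in $[0,1]$, so

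$$\mathbb E\,\mathrm{Reg}(T,1,\alpha)\ge(n-1)T\Big(\frac\alpha2(1-\theta)-4\theta\Big)\ge\frac\alpha4(n-1)T\ge\frac\alpha{8\sqrt M}\,nGRT.$$

Some realization of $(Q_t,Z_t,\mathbf w_t)_{t\le T}$ attains this average. Fixing it makes the D-OCO algorithm deterministic and the adversary oblivious, which proves part 2. ∎
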